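\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Limiting Type I Error Inflation through Adjustment for Prognostic Variables in Flexible Trial Designs: Impact of Efficiency, Analysis Timing, and Outside Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible designs allow a trial to be modified at interim analyses without a prespecified rule. Their Type I error guarantee can fail when the monitoring committee sees baseline variables or short-term outcomes of pipeline participants. We ask how large the error can become, and whether adjusting for these variables helps. We consider 1:1 randomization, a bounded outcome, $J$ follow-up visits, administrative censoring, and zero average treatment effect. The committee may use all recorded data. Results are asymptotic, with any fixed number of analyses and sample sizes in a fixed range.

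We prove a dichotomy for a family that contains the unadjusted estimator and augmented estimators with arbitrary working models. If the estimator is not semiparametric efficient, and pipeline participants are due at every visit, then the worst-case Type I error is 1 at every nominal level. Making the increments independent does not prevent this. If the estimator is efficient, then the worst-case error is given by an exact formula. It is $O\{\alpha\log^{J/2}(1/\alpha)\}$ at nominal level $\alpha$, regardless of the number of modifications and of whether recruitment has closed. For prespecified analysis times, we determine the order of the excess error. Finally, the excess that remains under efficient adjustment requires outside knowledge: for finite-valued variables, it vanishes on average over any absolutely continuous prior on the nondegenerate null distributions.
\end{abstract}

\section{Introduction}\label{sec:intro}

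Flexible designs for randomized trials let a monitoring committee change the sample size, the timing of later analyses, or the weight given to later data, with no rule fixed in advance (Bauer and K\"ohne, 1994; Proschan and Hunsberger, 1995; Fisher, 1998; M\"uller and Sch\"afer, 2004). Their Type I error guarantee requires that, under the null hypothesis, each new standardized increment of the test statistic be standard normal given everything the committee has seen. This can fail when the primary outcome is delayed. In the MISTIE-II stroke trial, for example, disability at 180 days is primary and disability at 30 days is also recorded. A committee that sees the 30-day values of pipeline participants, who are enrolled but still await their primary outcome, can predict part of the next increment. Bauer and Posch (2004) pointed out that such predictions can inflate the Type I error.

One remedy assigns all data of the pipeline participants to the first stage (Jenkins et al., 2011; Irle and Sch\"afer, 2012). It is valid, but it freezes their weight and follow-up, and so may discard observed outcomes. Magirr et al.\ (2014) instead raise the critical value, assuming that the interim data predict the future perfectly. Stallard et al.\ (2015) correct for the worst treatment selection rule based on a short-term endpoint, and Torres (2018) studies how to account for surrogate data after an adaptation. Gutjahr et al.\ (2011) and Robertson and Wason (2019) construct adaptive tests in parametric models with nuisance parameters.

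A separate literature uses the same variables to improve precision. Qian, Rosenblum and Qiu (2019) decompose the efficiency bound at an interim analysis into contributions from treatment effect heterogeneity, a short-term outcome, and the primary outcome. In their simulations, adjusting for the short-term outcome saves few participants. Efficient estimators have independent increments (Scharfstein et al., 1997; Jennison and Turnbull, 1997), and inefficient ones can be given this property by orthogonalization (Van Lancker et al., 2022; Tsiatis and Davidian, 2025). Independent increments justify modifications based on the estimates alone, as in Van Lancker et al.\ (2019). They do not address a committee that sees the underlying data.

We show that efficiency decides what such a committee can do. For the estimators and designs defined in Section~\ref{sec:notation}, and in large samples, there are two cases. With an inefficient estimator and pipeline participants due at each visit, the Type I error can be pushed arbitrarily close to 1, so no choice of nominal level restores control. With an efficient estimator, we compute the worst-case error exactly and show that it tends to zero with the nominal level. To our knowledge, neither the dichotomy nor the formula has appeared before. They give a reason to adjust for short-term outcomes even when the precision gain is small.

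We highlight three further results. First, in the inefficient case it is enough to perturb the stage weights by an arbitrarily small factor over many stages, using only the trial's own data. Second, when analysis times are prespecified, the excess error of the efficient estimator is governed by how unevenly data accrue across visits. Third, this excess behaves like superefficiency: it disappears on averaging over a wide enough set of nearby null distributions.

The proofs use several known ideas. We integrate out nuisance parameters with a flat measure, as for invariant sequential tests (Hall et al., 1965). P\'erez-Ortiz et al.\ (2024) note that invariant likelihood ratios need not be martingales given all the data. Our reduction to a Neyman--Pearson problem is the argument of quantile hedging (F\"ollmer and Leukert, 1999). The entropy bound in Section~\ref{sec:timing} follows Kelly's (1956) treatment of side information.

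Section~\ref{sec:notation} defines the estimators and designs. Section~\ref{sec:main} gives the results, and Section~\ref{sec:mistie} applies them to a design based on MISTIE-II. Section~\ref{sec:discussion} covers limitations and open problems. Proofs are in the Supplementary Material.

\section{Notation and Assumptions}\label{sec:notation}

Each participant has baseline variables $W$, a study arm $A\in\{0,1\}$, and measurements $L_1,\dots,L_J$ taken at $J$ follow-up visits. The histories are $H_0=(W,A)$ and $H_j=(W,A,L_1,\dots,L_j)$. The primary outcome $Y$ is a bounded function of $H_J$, and $\Delta=E(Y\mid A=1)-E(Y\mid A=0)$. The setting of Qian et al.\ (2019) is $J=2$, with $L_1$ the short-term outcome and $L_2=Y$. Survival to the last visit is another example of $Y$. A subscript $i$ denotes the $i$th participant enrolled.

\begin{assumption}\label{a:rand}
(Randomization) Participants are independent draws from a distribution $P$ under which $A$ is independent of $W$ and $P(A=1)=1/2$.
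\end{assumption}

\begin{assumption}\label{a:cens}
(Administrative Censoring) The data at an analysis are described by a \emph{state} $s=(s_0,\dots,s_J)$ with $s_0\ge\dots\ge s_J>0$. At state $s$, $H_{ij}$ is observed if and only if $i\le ns_j$.
\end{assumption}

All limits are taken as $n\to\infty$. For $J=2$, the fractions of enrolled participants with the short-term and primary outcomes observed are $p_l=s_1/s_0$ and $p_y=s_2/s_0$. We write $\cD(s)$ for the data at state $s$, together with any independent randomization used by the committee. States are ordered coordinatewise.

Let $Q_j=E(Y\mid H_j)$. Let $q_j(H_j)$, for $j<J$, be bounded working versions of these regressions, and let $q_J=Y$. Define
\[
X_0=q_0(W,1)-q_0(W,0),\qquad X_j=2(2A-1)(q_j-q_{j-1})\quad(1\le j\le J).
\]
Then $\sum_jEX_j=\Delta$ for every choice of the $q_j$. The augmented estimator $\widehat\Delta(s)$ averages a fitted version of each $X_j$ over the participants for whom it is observed, and adds these averages. We use only the following property.

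\begin{assumption}\label{a:lin}
(Asymptotic Linearity) The covariance matrix of $(X_0,\dots,X_J)$ is consistently estimated, and at each state
\[
\sqrt n\{\widehat\Delta(s)-\Delta\}=\sum_{j=0}^J\frac{1}{s_j\sqrt n}\sum_{i\le ns_j}(X_{ij}-EX_j)+o_P(1).
\]
\end{assumption}

The unadjusted estimator satisfies Assumption~\ref{a:lin} with $q_j=E(Y\mid A)$ for $j<J$. The augmented estimator satisfies it if its regressions are fitted on $o(n)$ initial participants who are then set aside, are uniformly bounded, and converge to the $q_j$ in $L^2(P)$. Indeed, given the fits, the errors in the $X_j$ have vanishing variances and their means sum to zero. For Euclidean variables, a universally consistent method (Stone, 1977) gives $q_j=Q_j$ at every $P$.

Let $D_0=Q_0(W,1)-Q_0(W,0)-\Delta$ and $D_j=2(2A-1)(Q_j-Q_{j-1})$ for $j\ge1$. Define
\[
\sigma_j^2=\var(D_j),\qquad I(s)=\Big(\sum_{j=0}^J\sigma_j^2/s_j\Big)^{-1}.
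\]
The quantity $1/I(s)$ is the semiparametric variance bound; for $J=2$ this is Lemma 1 of Qian et al.\ (2019). Their measures of heterogeneity ($\gamma$) and explained variance ($R^2_W$ and $R^2_{L\mid W}$) satisfy
\begin{equation}\label{eq:shares}
(\sigma_0^2,\sigma_1^2,\sigma_2^2)\ \propto\ (\gamma/2,\ R^2_{L\mid W},\ 1-R^2_W-R^2_{L\mid W}).
\end{equation}
We call the estimator \emph{efficient} if $X_j-EX_j=D_j$ for all $j$. The next lemma shows that this agrees with the usual meaning.

\begin{lemma}\label{lem:eff}
Suppose Assumptions \ref{a:rand}--\ref{a:lin} hold and $s_0>\dots>s_J$. The following are equivalent: (a) the estimator is efficient; (b) its asymptotic variance at $s$ is $1/I(s)$; (c) $g_j=E(X_j\mid H_{j-1})$ is almost surely constant for each $j\ge1$.
\end{lemma}

In particular, for $J=2$ the unadjusted estimator is inefficient whenever $R^2_W+R^2_{L\mid W}>0$.

Suppose analyses have been held at states $s^1\le\dots\le s^k$. The \emph{stagewise statistic} $Z_k$ is the residual of $\sqrt n\widehat\Delta(s^k)$ after linear projection on the earlier estimates, divided by its standard deviation. The projection uses the estimated asymptotic covariances, computed as if the states had been fixed in advance. For fixed states and $\Delta=0$, the $Z_k$ are therefore asymptotically independent and standard normal, even with wrong working models. For an efficient estimator, up to $o_P(1)$,
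\begin{equation}\label{eq:Z}
Z_k=\frac{S_k-S_{k-1}}{\sqrt{I_k-I_{k-1}}},\qquad I_k=I(s^k),\quad S_k=I_k\sqrt n\,\widehat\Delta(s^k),\quad S_0=I_0=0 .
\end{equation}

Fix a first state $s^1$ and a largest state $\bar s\ge s^1$. Recruitment has closed by the first analysis if $\bar s_0=s^1_0$. Let $\Phi$ be the standard normal distribution function. A \emph{flexible design} with nominal level $\alpha\in(0,1)$ is a recursive conditional error procedure (Brannath et al., 2002; M\"uller and Sch\"afer, 2004):
\begin{itemize}
\item[(i)] A function $f_1:\mathbb R\to[0,1]$ with $\int f_1\,d\Phi\le\alpha$ is prespecified, and $a_1=f_1(Z_1)$.
\item[(ii)] After analysis $k-1$, the committee uses $\cD(s^{k-1})$ in any way it likes. It either stops the trial, or chooses a state $s^k$ with $s^{k-1}\le s^k\le\bar s$ and a function $f_k:\mathbb R\to[0,1]$ with $\int f_k\,d\Phi\le a_{k-1}$. In the second case $a_k=f_k(Z_k)$.
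\item[(iii)] When the trial stops, it rejects with probability equal to the current $a_k$, which is usually 0 or 1.
\end{itemize}
Group sequential tests, inverse normal combination tests (Lehmacher and Wassmer, 1999), and self-designing trials (Fisher, 1998) have this form.

We impose three regularity conditions on a design. The states come from a finite set that does not depend on $n$. Each residual that defines a $Z_k$, including $Z_1$, has positive asymptotic variance. Each $f_k$ is a difference $f_k^+-f_k^-$ of nondecreasing functions bounded by a constant that does not depend on $n$. The number of analyses is then at most some fixed $K$. After the trial stops, we put $s^k=s^{k-1}$ and $f_k\equiv a_{k-1}$.

When $\Delta=0$, the Type I error is $\alpha_n(P)=E(a_K)$. The \emph{worst-case Type I error} is
\[
\alpha^*=\sup\ \limsup_{n\to\infty}\alpha_n(P).
\]
The supremum is over all flexible designs with the given $\alpha$, $s^1$ and $\bar s$. It includes every $K$, and it includes committees whose rules are tailored to $P$.

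\section{Worst Possible Type I Error}\label{sec:main}

\subsection{Formula for the Worst-Case Error}

Let $\cJ=\{j:\sigma_j>0\}$ and $r=|\cJ|-1$, so that $r\le J$. Write $\sigma=(\sigma_j)_{j\in\cJ}$ and $G(s)=\mathrm{diag}(s_j:j\in\cJ)$. By simultaneous diagonalization, there is a matrix $B$ whose $r$ columns are a basis of the orthogonal complement of $\sigma$, such that
\[
B^\top G(s^1)B=\Id,\qquad B^\top G(\bar s)B=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r).
\]
The columns of $B$ are nuisance directions: they move treatment effect from one visit to another while leaving $\Delta$ unchanged. The numbers $\lambda_i\ge1$ are the factors by which information about these directions can grow after the first analysis.

For $\xi\in\mathbb R^r$, let $\beta_\xi(\alpha)$ be the power of the most powerful level $\alpha$ test of
\begin{equation}\label{eq:np}
N\{(\Lambda-\Id)^{1/2}\xi,\ \Lambda\}\qquad\text{against}\qquad N(0,\Id).
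\end{equation}
If $r=0$, set $\beta_\xi(\alpha)=\alpha$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a:rand}--\ref{a:lin} hold, $\Delta=0$, and the estimator has positive asymptotic variance at $s^1$.
\begin{itemize}
\item[(i)] Suppose the estimator is not efficient and
\begin{equation}\label{eq:pipe}
s^1_{j-1}>s^1_j\quad\text{and}\quad\bar s_j>s^1_j\qquad(j=1,\dots,J).
\end{equation}
Then $\alpha^*=1$ for every $\alpha\in(0,1)$.
\item[(ii)] Suppose the estimator is efficient. Then, with $\xi\sim N(0,\Id)$,
\begin{equation}\label{eq:exact}
\alpha^*=E\{\beta_\xi(\alpha)\}<1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:chisq}
\alpha^*\le\Pr\{\chi^2_{r+2}>-2\log(\Gamma\alpha)\},\qquad
\Gamma^2=\prod_{i=1}^r\lambda_i=\frac{I(s^1)}{I(\bar s)}\prod_{j\in\cJ}\frac{\bar s_j}{s^1_j}.
\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{eq:pipe} says that some participants are waiting for each visit at the first analysis, and that the trial may go on to observe them. It allows recruitment to have closed.

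The bound \eqref{eq:chisq} is $O\{\alpha\log^{r/2}(1/\alpha)\}$ as $\alpha\to0$. Thus, under \eqref{eq:pipe}, an estimator in our family can be made safe against all committees by lowering the nominal level if and only if it is efficient. The lower level can be chosen without knowing $P$.

\begin{corollary}\label{cor:calib}
Let $\bar\Gamma^2$ be the product of the $J$ largest of the $J+1$ ratios $\bar s_j/s^1_j$. Let $c$ be the upper $\alpha_0$ quantile of $\chi^2_{J+2}$, and use the nominal level $\alpha=e^{-c/2}/\bar\Gamma$. Then $\alpha^*\le\alpha_0$ at every $P$ satisfying the conditions of Theorem~\ref{thm:main}(ii). Also, $\Phi^{-1}(1-\alpha)/\Phi^{-1}(1-\alpha_0)\to1$ as $\alpha_0\to0$.
\end{corollary}

At conventional levels this correction is large. With $J=2$, $\bar s=2s^1$ and $\alpha_0=0.025$, it gives $\alpha\approx0.0019$. The committee that attains \eqref{eq:exact} is extreme: it knows $P$, collects data from one visit at a time, and uses functions $f_k$ that are not monotone. Sections \ref{sec:timing} and \ref{sec:knowledge} show what remains when it loses its control of timing or its knowledge of $P$.

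\subsection{Impact of Inefficiency}

Part (i) of Theorem~\ref{thm:main} needs none of these extremes. It follows from the next result.

\begin{theorem}\label{thm:attack}
Suppose the conditions of Theorem~\ref{thm:main}(i) hold. Fix $\epsilon\in(0,1)$ and $w\in[0,1)$. For each $m\ge1$ there are $K=2m+1$ prespecified states, and weights $\omega_2,\dots,\omega_K\in[1-\epsilon,1+\epsilon]$ chosen at the first analysis, such that the test that rejects when
\begin{equation}\label{eq:invnormal}
wZ_1+\sqrt{1-w^2}\ \frac{\sum_{k=2}^K\omega_kZ_k}{(\sum_{k=2}^K\omega_k^2)^{1/2}}>\Phi^{-1}(1-\alpha)
\end{equation}
has limiting Type I error at least $1-C/m$. The constant $C$ does not depend on $m$. To choose the weights, it suffices to have uniformly bounded, $L^2(P)$-consistent estimates of the $g_j$, fitted on the participants who are complete at the first analysis.
\end{theorem}

The intuition is as follows. With an inefficient estimator, some of the prognostic information on each pipeline participant is left unused. The committee divides the pipeline into batches and gives slightly more weight to those that look favorable. Each batch is a new opportunity, and the small gains add up. With an efficient estimator, a participant contributes at each visit only what could not have been predicted. The sole predictable part of the next increment comes from the $r$ errors made so far in estimating the nuisance directions. Dividing the pipeline more finely does not create more of these.

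\subsection{Impact of Analysis Timing}\label{sec:timing}

Now let the states $s^1,\dots,s^K$ be prespecified. The committee still chooses the $f_k$ and decides when to stop. Write $\alpha^\circ$ for the worst-case error over these designs.

Let $\rho_k^2$ be the fraction of the variance of $Z_k$ that can be predicted from the previous analysis by someone who knows $P$. Formally, it is the limiting variance of $E\{Z_k^{\rm lin}\mid\cD(s^{k-1})\}$, where $Z_k^{\rm lin}$ is the linear approximation to $Z_k$ given by Assumption~\ref{a:lin}. Define
\[
\cR=\sum_{k=2}^K\rho_k^2,\qquad\cE=-\sum_{k=2}^K\log(1-\rho_k^2).
\]
Let $d(a,\alpha)=a\log(a/\alpha)+(1-a)\log\{(1-a)/(1-\alpha)\}$ for $a>\alpha$, and $d(a,\alpha)=0$ otherwise.

\begin{theorem}\label{thm:timing}
Suppose Assumptions \ref{a:rand}--\ref{a:lin} hold, $\Delta=0$, and the prespecified states give positive residual variances. For a constant $c_\alpha>0$ that depends only on $\alpha$,
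\[
\alpha^\circ\ge\alpha+c_\alpha\min(1,\sqrt{\cR}),\qquad d(\alpha^\circ,\alpha)\le\cE/2 .
\]
If the estimator is efficient, then
\begin{equation}\label{eq:rho}
\rho_k^2=\frac{\sum_jv_j(b_j-\bar b)^2}{\bar b(1-\bar b)},\qquad
b_j=1-\frac{s_j^{k-1}}{s_j^k},\quad v_j=\frac{I_{k-1}\sigma_j^2}{s_j^{k-1}},\quad\bar b=\sum_jv_jb_j .
\end{equation}
\end{theorem}

Pinsker's inequality gives $\alpha^\circ-\alpha\le\sqrt{\cE}/2$, and $\cE\le-\log(1-\cR)$ when $\cR<1$. So the excess error has exact order $\sqrt{\cR}$ as $\cR\to0$, uniformly in $K$.

In \eqref{eq:rho}, $b_j$ is the fraction of the visit $j$ data that is new at analysis $k$, and $v_j$ is the share of that visit in the previous variance. The efficient estimator keeps its nominal level against every committee exactly when, at each step, the data grow by the same factor for all $j\in\cJ$. For $J=2$ this holds if $p_l$ and $p_y$ are the same at all analyses. Under constant enrollment they are not the same, but the total $\cR$ is bounded.

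\begin{corollary}\label{cor:constant}
In Theorem~\ref{thm:timing}, suppose the estimator is efficient and $s_j^k-s_j^{k-1}$ does not depend on $j$, as happens while enrollment continues at a constant rate. Let $p_y=s^1_J/s^1_0$. For any number of analyses and any trial length,
\[
\cR\le\frac{1-\sqrt{p_y}}{1+\sqrt{p_y}}\,\log\frac1{p_y}.
\]
\end{corollary}

For example, $p_y=0.8$ gives $\cR<0.0125$, however prognostic the variables are.

\subsection{Impact of Outside Knowledge}\label{sec:knowledge}

We return to general flexible designs and an efficient estimator. To exploit the errors made in estimating the nuisance directions, a committee must know the true values from outside the trial. We make this precise by averaging the error of one committee over nearby null distributions.

For small $t\in\mathbb R^r$, define $P^t$ by
\begin{equation}\label{eq:tilt}
\frac{dP^t}{dP}=\prod_{j\in\cJ}(1+\theta_jD_j/\sigma_j),\qquad\theta=Bt+c(t)\sigma,
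\end{equation}
where $c(t)=O(|t|^2)$ is chosen so that $\Delta=0$ under $P^t$. Section~\ref{app:average} shows that this is possible. For other $t$, put $P^t=P$. We draw $\eta\sim N(0,\kappa^{-1}\Id)$ and run the trial under $P^{\eta/\sqrt n}$. The committee may know $P$ and $\kappa$, but not $\eta$. Its prior information about $\eta$ is thus $\kappa$ times the information at the first analysis.

\begin{theorem}\label{thm:average}
Suppose the conditions of Theorem~\ref{thm:main}(ii) hold. For every flexible design and every $\kappa>0$, the average error $\bar\alpha=\limsup_nE_\eta\{\alpha_n(P^{\eta/\sqrt n})\}$ satisfies
\[
d(\bar\alpha,\alpha)\le\frac r2\log(1+\kappa).
\]
\end{theorem}

The bound involves neither $K$ nor $\bar s$, and it tends to zero with $\kappa$. In particular, if the limiting error of a design is the same for every $\eta$, then it is at most $\alpha$. There is also a global version. It parallels the result that superefficiency is confined to a set of measure zero (van der Vaart, 1998, Section 8.6).

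\begin{corollary}\label{cor:ae}
Suppose Assumption~\ref{a:cens} holds and $H_J$ takes values in a fixed finite set. Let $\mathcal P_0$ be the smooth manifold of distributions that have this set as their support, satisfy Assumption~\ref{a:rand}, and have $\Delta=0$ and all $\sigma_j>0$. Suppose the estimator satisfies Assumption~\ref{a:lin} and is efficient at every $P\in\mathcal P_0$. Then, for every flexible design and every probability measure $\Pi$ on $\mathcal P_0$ that is absolutely continuous with respect to volume,
\[
\limsup_{n\to\infty}\int\alpha_n(P)\,d\Pi(P)\le\alpha .
\]
Consequently, $\liminf_n\alpha_n(P)\le\alpha$ for almost every $P\in\mathcal P_0$.
\end{corollary}

No correction of the nominal level is used here. The corollary does not give control at any particular $P$. For instance, it says nothing about distributions under which treatment affects no outcome at all, and a committee could plausibly be tuned to those. Theorems \ref{thm:main} and \ref{thm:timing} are the guarantees that apply there.

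\section{Applying the Formulas to a Design Based on MISTIE-II}\label{sec:mistie}

From the MISTIE-II data, Qian et al.\ (2019) estimate $R^2_W=0.36$, $R^2_{L\mid W}=0.08$ and $\gamma=0.02$. For illustration, consider a null distribution with these values. By \eqref{eq:shares}, the $\sigma_j^2$ are proportional to $(0.01,0.08,0.56)$. Table~\ref{tab:mistie} uses the four interim analyses and the final analysis of their design with 480 participants.

\begin{table}[htbp]
\caption{Predictable fraction $\rho_k^2$ of each stagewise statistic. Entries are computed from the asymptotic formulas.}
\label{tab:mistie}
\begin{center}
\begin{tabular}{lrrrrr}
\hline
Analysis $k$ & 1 & 2 & 3 & 4 & 5\\
\hline
Enrolled & 165 & 261 & 357 & 453 & 480\\
Short-term outcome observed & 153 & 249 & 345 & 441 & 480\\
Primary outcome observed & 96 & 192 & 288 & 384 & 480\\
$\rho_k^2$, unadjusted estimator & -- & 0.306 & 0.306 & 0.306 & 0.306\\
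$\rho_k^2$, efficient estimator & -- & 0.0045 & 0.0014 & 0.0006 & 0.0106\\
\hline
\end{tabular}
\end{center}
\end{table}

Each unadjusted increment uses 96 new primary outcomes. At the previous analysis, 57 of these participants had a short-term outcome and 12 had only $(W,A)$. Hence $\rho_k^2=(57\times0.44+12\times0.36)/96$. The efficient row comes from \eqref{eq:rho}.

Efficient adjustment reduces $\cR$ from about 1.2 to 0.017. At nominal level 0.025, Theorem~\ref{thm:timing} then gives $\alpha^\circ<0.049$, even for a committee that knows $P$ and chooses a new $f_k$ at every analysis.

\section{Discussion}\label{sec:discussion}

For a prespecified group sequential design, a wrong working model costs only precision, provided the covariances are estimated correctly. For a flexible design whose committee sees the pipeline data, it can cost all control of the Type I error. Orthogonalization makes an increment independent of the earlier estimates, but it does not remove what the other data predict.

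Our results have several limitations. They are asymptotic, and they concern the boundary $\Delta=0$ of the one-sided null hypothesis. Convergence is not claimed to be uniform in $P$. The number of analyses is fixed before $n$ grows. In a finite trial the regressions are estimated with error, and Theorem~\ref{thm:attack} suggests that this error matters more as analyses become more frequent. Efficiency must hold for all the variables that the committee sees, so unrecorded clinical impressions are not covered. We also did not allow dropout or changes in the enrolled population.

The dichotomy concerns tests built from the increments of an interim estimator in our family. It does not apply to methods that assign each participant to a single stage, which remain valid without any regression model.

Two problems remain open. One is to find the exact worst case when the $f_k$ must be nondecreasing and the delays between visits are fixed; this could give a milder correction than Corollary~\ref{cor:calib}. The other is to determine how fast the number of analyses may grow with $n$, given the accuracy of the regression fits.

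\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bauer, P. and K\"ohne, K. (1994). Evaluation of experiments with adaptive interim analyses. \emph{Biometrics} 50, 1029--1041.

Bauer, P. and Posch, M. (2004). Letter to the editor: Modification of the sample size and the schedule of interim analyses in survival trials based on data inspections. \emph{Statistics in Medicine} 23, 1333--1334.

Brannath, W., Posch, M. and Bauer, P. (2002). Recursive combination tests. \emph{Journal of the American Statistical Association} 97, 236--244.

Fisher, L. D. (1998). Self-designing clinical trials. \emph{Statistics in Medicine} 17, 1551--1562.

F\"ollmer, H. and Leukert, P. (1999). Quantile hedging. \emph{Finance and Stochastics} 3, 251--273.

Gutjahr, G., Brannath, W. and Bauer, P. (2011). An approach to the conditional error rate principle with nuisance parameters. \emph{Biometrics} 67, 1039--1046.

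Hall, W. J., Wijsman, R. A. and Ghosh, J. K. (1965). The relationship between sufficiency and invariance with applications in sequential analysis. \emph{Annals of Mathematical Statistics} 36, 575--614.

Irle, S. and Sch\"afer, H. (2012). Interim design modifications in time-to-event studies. \emph{Journal of the American Statistical Association} 107, 341--348.

Jenkins, M., Stone, A. and Jennison, C. (2011). An adaptive seamless phase II/III design for oncology trials with subpopulation selection using correlated survival endpoints. \emph{Pharmaceutical Statistics} 10, 347--356.

Jennison, C. and Turnbull, B. W. (1997). Group-sequential analysis incorporating covariate information. \emph{Journal of the American Statistical Association} 92, 1330--1341.

Kelly, J. L. (1956). A new interpretation of information rate. \emph{Bell System Technical Journal} 35, 917--926.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. \emph{Biometrics} 55, 1286--1290.

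Magirr, D., Jaki, T., Koenig, F. and Posch, M. (2014). Adaptive survival trials. arXiv:1405.1569.

M\"uller, H.-H. and Sch\"afer, H. (2004). A general statistical principle for changing a design any time during the course of a trial. \emph{Statistics in Medicine} 23, 2497--2508.

P\'erez-Ortiz, M. F., Lardy, T., de Heide, R. and Gr\"unwald, P. (2024). E-statistics, group invariance and anytime-valid testing. \emph{Annals of Statistics} 52, 1410--1432.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51, 1315--1324.

Qian, T., Rosenblum, M. and Qiu, H. (2019). Improving precision through adjustment for prognostic variables in group sequential trial designs: Impact of baseline variables, short-term outcomes, and treatment effect heterogeneity. arXiv:1910.05800.

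Robertson, D. S. and Wason, J. M. S. (2019). Familywise error control in multi-armed response-adaptive trials. \emph{Biometrics} 75, 885--894.

Scharfstein, D. O., Tsiatis, A. A. and Robins, J. M. (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. \emph{Journal of the American Statistical Association} 92, 1342--1350.

Stallard, N., Kunz, C. U., Todd, S., Parsons, N. and Friede, T. (2015). Flexible selection of a single treatment incorporating short-term endpoint information in a phase II/III clinical trial. \emph{Statistics in Medicine} 34, 3104--3115.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.

Torres, C. (2018). \emph{Accounting for the Presence of Surrogate Data in Adaptive Clinical Trials}. PhD dissertation, University of Washington.

Tsiatis, A. A. and Davidian, M. (2025). Independent increments and group sequential tests. arXiv:2506.15599.

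van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.

Van Lancker, K., Vandebosch, A. and Vansteelandt, S. (2019). Improving interim decisions in randomized trials by exploiting information on short-term outcomes and prognostic baseline covariates. arXiv:1904.04876.

\endgroup

\newpage
\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

Section~\ref{app:aux} gives three auxiliary lemmas. Section~\ref{app:proofs} proves the results of the main paper. Except in the proof of Lemma~\ref{lem:eff}, we assume $\Delta=0$.

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{A Conditional Central Limit Theorem}

A \emph{linear statistic} is a sum $n^{-1/2}\sum_l\sum_{nt_{l-1}<i\le nt_l}\psi_l(H_{iJ})$, with finitely many fixed numbers $0=t_0<t_1<\cdots$ and fixed, bounded, mean-zero functions $\psi_l$. Any finite collection of linear statistics is asymptotically jointly normal.

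\begin{lemma}\label{lem:clt}
Let $T$ be a linear statistic, $s$ a state, and $\mu=E\{T\mid\cD(s)\}$. Then $\mu$ is a linear statistic and $\var(T-\mu)$ has a limit $\tau^2$. Given $\cD(s)$, the characteristic function of $T-\mu$ converges in probability, at each argument, to that of $N(0,\tau^2)$. If $\tau>0$, the Kolmogorov distance between these two laws tends to zero in probability.
\end{lemma}

\begin{proof}
Add $s_0,\dots,s_J$ to the points $t_l$. All participants in one piece then have the same history $H_j$ observed, or have nothing observed. Conditioning replaces $\psi_l$ by $E(\psi_l\mid H_j)$ or by zero, which proves the first two claims. Given $\cD(s)$, the participants' contributions to $T-\mu$ are independent, centered, and $O(n^{-1/2})$. The sum of their conditional variances tends to $\tau^2$ in probability, by the law of large numbers on each piece. Apply the Berry--Esseen theorem if $\tau>0$, and Chebyshev's inequality if $\tau=0$.
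\end{proof}

\subsection{The Limit of a Flexible Design}

For the rest of Section~\ref{app:aux}, the estimator is efficient. Define $x(s)\in\mathbb R^{\cJ}$ by $x_j(s)=n^{-1/2}\sum_{i\le ns_j}D_{ij}/\sigma_j$. Append the state $s^{K+1}=\bar s$ to the design, and write $x^k=x(s^k)$ and $G_k=G(s^k)$. There are finitely many possible states, so Assumption~\ref{a:lin} gives, up to $o_P(1)$,
\begin{equation}\label{eq:S}
S_k=I_k\,\sigma^\top G_k^{-1}x^k .
\end{equation}

\begin{lemma}\label{lem:limit}
Every subsequence has a further subsequence along which all the variables $s^k,f_k^\pm,x^k,a_k$ converge jointly in distribution. Use the same symbols for the limits. Let $\cG_k$ be generated by $x^1,\dots,x^k$ and by the $s^l$ and $f_l^\pm$ with $l\le k+1$. In the limit:
\begin{itemize}
\item[(a)] $x^1\sim N(0,G_1)$, and given $\cG_{k-1}$ we have $x^k-x^{k-1}\sim N(0,G_k-G_{k-1})$ for $2\le k\le K+1$;
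\item[(b)] $\int f_k\,d\Phi\le a_{k-1}$ for $2\le k\le K$;
\item[(c)] $a_k=f_k(Z_k)$, with $Z_k$ given by \eqref{eq:Z} and \eqref{eq:S}, except that $a_k=a_{k-1}$ when $s^k=s^{k-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Helly's theorem, uniformly bounded nondecreasing functions form a compact subset of $L^1(\Phi)$. The states range over a finite set, and each $x(s)$ is tight. So the whole collection is tight.

For fixed $s\le s'$, the statistic $u^\top\{x(s')-x(s)\}$ has conditional mean zero given $\cD(s)$. Its limiting variance is $u^\top\{G(s')-G(s)\}u$, because the $D_j$ are uncorrelated. Let $\psi$ be a bounded continuous function of the variables that generate $\cG_{k-1}$. The event $\{s^{k-1}=s,\ s^k=s'\}$, and the value of $\psi$ on it, are determined by $\cD(s)$. Applying Lemma~\ref{lem:clt} and summing over $(s,s')$ gives
\[
E\Big[\psi\,\big\{e^{\mathrm iu^\top(x^k-x^{k-1})}-e^{-u^\top(G_k-G_{k-1})u/2}\big\}\Big]\to0 .
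\]
The integrand is bounded and continuous, so this proves (a). The inequality in (b) defines a closed set and passes to the limit, as does the exception in (c).

If $s^k\ne s^{k-1}$, then $I_k>I_{k-1}$, so some coordinate in $\cJ$ has increased. By (a), $Z_k$ then has a nondegenerate normal law given $\cG_{k-1}$. It is therefore almost surely a continuity point of $f_k^+$ and $f_k^-$. The same holds for $Z_1$. If monotone functions $f^{(n)}$ converge to $f$ in $L^1(\Phi)$, and $z_n$ converges to a continuity point $z$ of $f$, then $f^{(n)}(z_n)\to f(z)$. The continuous mapping theorem gives (c).
\end{proof}

\subsection{A Change of Measure}

In the limit of Lemma~\ref{lem:limit}, define
\[
\ell_k(\theta)=\exp(\theta^\top x^k-\theta^\top G_k\theta/2),\qquad
M_k=\int_{\mathbb R^r}\ell_k(B\eta)\,d\eta,\qquad V=\frac{M_{K+1}}{M_1},\qquad\xi=B^\top x^1 .
\]
When $r=0$, take $M_k=1$.

\begin{lemma}\label{lem:measure}
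We have $E(V\mid\cG_1)=1$. Under the probability $\mathbb Q$ with density $V$, each $Z_k$ with $k\ge2$ and $s^k\ne s^{k-1}$ is standard normal given $\cG_{k-1}$. Moreover,
\begin{equation}\label{eq:budget}
E(a_KV\mid\xi)\le\alpha .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}(a), $\ell_k(\theta)$ is a martingale for every $\theta$. For $\delta\in\mathbb R$, let
\[
M_k(\delta)=\int\ell_k(\delta\sigma/|\sigma|^2+B\eta)\,d\eta ,
\]
which is positive and finite. Tonelli's theorem gives $E\{M_k(\delta)\mid\cG_{k-1}\}=M_{k-1}(\delta)$ for $k\ge2$. The case $\delta=0$ shows that $M_k/M_1$ is a martingale that starts at 1.

The vectors $\sigma/|\sigma|^2$ and $I_kG_k^{-1}\sigma$ both have inner product 1 with $\sigma$, so their difference lies in the range of $B$. A translation of $\eta$ therefore replaces the first by the second in $M_k(\delta)$. Since $(G_k^{-1}\sigma)^\top G_kB=\sigma^\top B=0$, the integrand then factors, and
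\[
M_k(\delta)=\exp(\delta S_k-\delta^2I_k/2)\,M_k .
\]
As $I_k$ is $\cG_{k-1}$-measurable, it follows that
\[
E_{\mathbb Q}\big\{e^{\delta(S_k-S_{k-1})}\mid\cG_{k-1}\big\}=e^{\delta^2(I_k-I_{k-1})/2}\qquad\text{for every }\delta .
\]
This proves the claim about $Z_k$.

Lemma~\ref{lem:limit}(b,c) now gives $E_{\mathbb Q}(a_k\mid\cG_{k-1})\le a_{k-1}$ for $k\ge2$. Hence $E(a_KV\mid\cG_1)\le f_1(Z_1)$. Finally, $Z_1$ is standard normal and is independent of $\xi$, because $\cov(\sigma^\top G_1^{-1}x^1,B^\top x^1)=\sigma^\top B=0$. Conditioning on $\xi$ gives \eqref{eq:budget}.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:eff}}

\begin{proof}
Let $e_j=2(2A-1)(Q_{j-1}-q_{j-1})$ for $1\le j\le J$, and let $e_{J+1}=0$. Let $e_0=(2A-1)\sum_{a}\{Q_0(W,a)-q_0(W,a)\}$. Direct calculation gives
\[
X_0=\Delta+D_0+e_0-e_1,\qquad X_j=D_j+e_j-e_{j+1}\quad(j\ge1).
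\]
Each $e_j$ is uncorrelated with $D_l$ for $l\ge j$. The asymptotic variance is $\sum_{j,l}\cov(X_j,X_l)/s_{\min(j,l)}$. With the convention $1/s_{-1}=0$, summation by parts turns this into
\[
\sum_{j=0}^J\Big(\frac1{s_j}-\frac1{s_{j-1}}\Big)\var\Big(\sum_{l\ge j}X_l\Big)
=\frac1{I(s)}+\sum_{j=0}^J\Big(\frac1{s_j}-\frac1{s_{j-1}}\Big)\var(e_j).
\]
If $e_1$ is constant, then $e_0=0$. Hence (a) and (b) are each equivalent to constancy of $e_1,\dots,e_J$. So is (c), by backward induction in $g_j=e_j-E(e_{j+1}\mid H_{j-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:calib}}

\begin{proof}
\emph{Upper bound.} Take a subsequence along which $\alpha_n(P)$ tends to its limit superior, and pass to a limit by Lemma~\ref{lem:limit}. We have $E\{\ell_{K+1}(\theta)\mid\cG_1\}=\ell_1(\theta)$ for every $\theta$, and $G_{K+1}=G(\bar s)$ is not random. So, given $\cG_1$, the vector $x^{K+1}-x^1$ has law $N\{0,G(\bar s)-G_1\}$. We may thus write
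\[
B^\top x^{K+1}=\xi+(\Lambda-\Id)^{1/2}\zeta ,
\]
where $\xi$ and $\zeta$ are independent standard normal vectors. If $\lambda_i=1$, take $\zeta_i$ to be an extra independent variable. Evaluating the Gaussian integrals $M_1$ and $M_{K+1}$ gives
\begin{equation}\label{eq:V}
V=\prod_{i=1}^r\lambda_i^{-1/2}\exp\Big\{\frac{(\xi_i+\sqrt{\lambda_i-1}\,\zeta_i)^2}{2\lambda_i}-\frac{\xi_i^2}2\Big\}.
\end{equation}
This is the density of the first law in \eqref{eq:np} with respect to the second, evaluated at $\zeta$. By \eqref{eq:budget}, $E(a_K\mid\xi,\zeta)$ is a level $\alpha$ test in \eqref{eq:np} for almost every $\xi$. Therefore $E(a_K\mid\xi)\le\beta_\xi(\alpha)$, and $\alpha^*\le E\{\beta_\xi(\alpha)\}$. The two laws in \eqref{eq:np} are equivalent, so $\beta_\xi(\alpha)<1$.

\emph{Attainment.} If $r=0$ or $\Lambda=\Id$, the bound is $\alpha$, and it is attained by taking $f_1\equiv\alpha$ and stopping. Otherwise, list the $j\in\cJ$ with $\bar s_j>s^1_j$ as $j_2<\dots<j_K$. Let $s^k_j=\bar s_j$ for $j\le j_k$, and $s^k_j=s^1_j$ for $j>j_k$. These are valid states, and $G_K=G(\bar s)$.

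At step $k$, only coordinate $j_k$ of $x$ changes. By \eqref{eq:Z} and \eqref{eq:S}, the limiting $Z_k$ is a positive multiple of that change plus a linear function of $x^{k-1}$. Hence $x^K$ is a linear function of $x^1$ and $z=(Z_2,\dots,Z_K)$. By \eqref{eq:V}, we can write $V=V(x^1,z)$, with $\log V$ convex in $z$.

The most powerful test in \eqref{eq:np} rejects when $V\le v(\xi)$, where $v(\xi)$ is the $\alpha$ quantile of $V$ under the first law. The distribution of $V$ has no atoms, has an interval as its support, and varies continuously with $\xi$. Thus $v$ is continuous. Define the convex set
\[
C(x^1)=\{z:V(x^1,z)\le v(B^\top x^1)\}.
\]
For these fixed states, the calculation in Lemma~\ref{lem:measure} applies from every starting value $x^1$. It shows that $z$ is standard normal under $\mathbb Q$. Hence $C(x^1)$ has standard normal measure $\alpha$ for every $x^1$.

In the actual trial, let $f_1\equiv\alpha$ and let the committee compute $x(s^1)$ using $P$. For $k\ge2$, let $f_k(u)$ be the standard normal measure of
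\[
\{(z_{k+1},\dots,z_K):(Z_2,\dots,Z_{k-1},u,z_{k+1},\dots,z_K)\in C(x(s^1))\},
\]
which is an indicator when $k=K$. Fubini's theorem gives $\int f_k\,d\Phi=a_{k-1}$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $f_k$ is unimodal. It is thus a difference of two nondecreasing functions with values in $[0,1]$, and the design is a flexible design. It rejects when $(Z_2,\dots,Z_K)\in C(x(s^1))$. The limiting event $\{V=v(\xi)\}$ has probability zero, so the rejection probability converges to $\Pr\{V\le v(\xi)\}=E\{\beta_\xi(\alpha)\}$.

\emph{The explicit bound.} Put $\Gamma^2=\prod_i\lambda_i$. By \eqref{eq:V}, $V\ge\Gamma^{-1}e^{-|\xi|^2/2}$. With an independent $\chi^2_2$ variable, this gives
\[
\beta_\xi(\alpha)\le\min(1,\Gamma\alpha e^{|\xi|^2/2})=\Pr\{|\xi|^2+\chi^2_2>-2\log(\Gamma\alpha)\mid\xi\}.
\]
Taking expectations proves the inequality in \eqref{eq:chisq}. Cramer's rule, in an orthonormal basis that contains $\sigma/|\sigma|$, shows that $\det(B^\top GB)$ is proportional to $\det(G)\,\sigma^\top G^{-1}\sigma$, with a factor that does not depend on $G$. This gives the second expression for $\Gamma^2$.

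\emph{Corollary~\ref{cor:calib}.} We have $I(\bar s)/I(s^1)\ge\min_{j\in\cJ}\bar s_j/s^1_j$. So $\Gamma^2$ is at most a product of $r$ of the ratios, and $\Gamma\le\bar\Gamma$. Since $r\le J$, \eqref{eq:chisq} gives $\alpha^*\le\Pr(\chi^2_{J+2}>c)=\alpha_0$. As $\alpha_0\to0$, the quantile $c$ and the squares of both critical values are all asymptotic to $2\log(1/\alpha_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attack} and Theorem~\ref{thm:main}(i)}

\begin{proof}
\emph{The design.} Let $\tau=\min_{j\ge1}\min(s^1_{j-1}-s^1_j,\ \bar s_j-s^1_j)$, which is positive by \eqref{eq:pipe}, and let $h=\tau/K$. Put
\[
s^k_0=\min\{s^1_0+(k-1)h,\ \bar s_0\},\qquad s^k_j=s^1_j+(k-1)h\quad(j\ge1).
\]
For $j\ge1$ and $2\le k\le K+1$, define the batch
\[
\cB_{jk}=\{i:s^1_j+(k-2)h<i/n\le s^1_j+(k-1)h\}.
\]
The batches are disjoint. Members of $\cB_{jk}$ have $H_{j-1}$ observed at the first analysis, and their visit $j$ data arrive at analysis $k$ if $k\le K$.

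Let $\nu=\sum_{j\ge1}\var(g_j)$, which is positive by Lemma~\ref{lem:eff}. For $2\le k\le K$, define
\[
U_k=(2nh\nu)^{-1/2}\sum_{j=1}^J\Big\{\sum_{i\in\cB_{jk}}g_j(H_{i,j-1})-\sum_{i\in\cB_{j,k+1}}g_j(H_{i,j-1})\Big\}.
\]
Set $\omega_k=1+\epsilon\,\sign(U_k)$ for even $k$, and $\omega_k=1$ for odd $k$. These weights are known at the first analysis. So \eqref{eq:invnormal} is a flexible design: take $f_k(Z_k)$ to be its rejection probability when the later stagewise statistics are replaced by independent standard normal variables. These functions are nondecreasing, and $f_1$ does not depend on the weights.

Batch sizes differ by at most one, and the batches contain no participant who was complete at the first analysis. If the $g_j$ are replaced by estimates as in the theorem, then, given the fits, $U_k$ changes by a term with mean $O(n^{-1/2})$ and variance $o_P(1)$. The sign of $U_k$ does not involve $\nu$. It therefore suffices to treat the true $g_j$.

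\emph{Covariances.} We work with the joint normal limit of the $U_k$ and $T_k=\sqrt n\widehat\Delta(s^k)$. The variables $U_2,U_4,\dots,U_{2m}$ use disjoint batches, so they are independent and standard normal.

For $k'<k$, the members of $\cB_{jk}$ and $\cB_{j,k+1}$ enter $T_{k'}$ through the same function of their data. Hence $\cov(U_k,T_{k'})=0$. In $T_k$, only the members of $\cB_{jk}$ have the additional term $X_j/s^k_j$. Since $\cov(g_j,X_j)=\var(g_j)$,
\[
\cov(U_k,T_k)=(2h\nu)^{-1/2}\sum_{j\ge1}\frac{h\,\var(g_j)}{s^k_j}\ge\frac{\sqrt{h\nu/2}}{\bar s_0}.
\]
The residual of $T_k$ on $T_1,\dots,T_{k-1}$ has the same covariance with $U_k$, so its variance is positive. Its standard deviation is at most
\[
\sd(T_k-T_{k-1})\le\sum_j\sd(X_j)\Big(\frac1{s_j^{k-1}}-\frac1{s^k_j}\Big)^{1/2}\le\frac{\sqrt h}{s^1_J}\sum_j\sd(X_j).
\]
Thus $\cov(U_k,Z_k)\ge\varrho$, where $\varrho=s^1_J\sqrt{\nu/2}\,/\{\bar s_0\sum_j\sd(X_j)\}$ is positive and does not depend on $m$.

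\emph{Accumulation.} Write $U=(U_{2l})_{l\le m}$ and $(Z_{2l})_{l\le m}=FU+\varepsilon$, with $\varepsilon$ independent of $U$. Both $U$ and $(Z_{2l})$ have identity covariance. Hence $FF^\top+\var(\varepsilon)=\Id$, which implies $\sum_{l,l'}F_{ll'}^2\le m$. Also $F_{ll}\ge\varrho$. Now
\[
\sum_l\sign(U_{2l})Z_{2l}=\sum_lF_{ll}|U_{2l}|+\sum_{l\ne l'}F_{ll'}\,\sign(U_{2l})U_{2l'}+\sum_l\sign(U_{2l})\varepsilon_l .
\]
The first sum has mean at least $m\varrho\sqrt{2/\pi}$ and variance at most $m$. The second has mean zero and variance $\sum_{l\ne l'}\{F_{ll'}^2+(2/\pi)F_{ll'}F_{l'l}\}\le2m$. The third has mean zero and variance at most $m$.

It follows that $\sum_{k\ge2}\omega_kZ_k$ has mean at least $\epsilon m\varrho\sqrt{2/\pi}$ and standard deviation at most $5\sqrt m$. Also $\sum_k\omega_k^2\le8m$. By Chebyshev's inequality, the ratio in \eqref{eq:invnormal} exceeds a fixed positive multiple of $\sqrt m$ with probability $1-O(1/m)$. Since $Z_1$ is standard normal, the test rejects with probability $1-O(1/m)$. This proves Theorem~\ref{thm:attack}. Letting $m\to\infty$ proves Theorem~\ref{thm:main}(i).
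\end{proof}

\subsection{Proof of Theorem~\ref{thm:timing}}

\begin{proof}
Let $\mu_k=E\{Z_k^{\rm lin}\mid\cD(s^{k-1})\}$. For $k=1$, use trivial conditioning and put $\mu_1=\rho_1=0$ and $a_0=\alpha$.

\emph{Upper bound.} We may assume that every $\rho_k<1$. By Lemma~\ref{lem:clt}, the conditional law of $Z_k$ is within Kolmogorov distance $o_P(1)$ of $N_k=N(\mu_k,1-\rho_k^2)$. The remainder $Z_k-Z_k^{\rm lin}=o_P(1)$ does not affect this, since the density of $N_k$ is bounded.

Fix $t>0$ and let $\Psi(a)=\log\{1+(e^t-1)a\}$. The functions $\Psi\circ f_k$ are uniformly bounded and have uniformly bounded variation. Hence $E\Psi(a_k)=E\int\Psi(f_k)\,dN_k+o(1)$. By Jensen's inequality,
\begin{align*}
\int\Psi(f_k)\,dN_k&\le\log\int e^{\Psi(f_k)}\,d\Phi+\int\log\frac{dN_k}{d\Phi}\,dN_k\\
&\le\Psi(a_{k-1})+\tfrac12\{\mu_k^2-\rho_k^2-\log(1-\rho_k^2)\}.
\end{align*}
Take expectations, use $E\mu_k^2\to\rho_k^2$, and sum over $k$. Concavity gives $\Psi(a)\ge ta$ on $[0,1]$, so $t\alpha^\circ-\Psi(\alpha)\le\cE/2$. The supremum of the left side over $t>0$ is $d(\alpha^\circ,\alpha)$.

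\emph{Lower bound.} The case $\cR=0$ is trivial. If $\cR>1$, we use only a subset of the steps whose $\rho_k^2$ sum to a number in $(1/2,1]$. So we may assume $0<\cR\le1$.

Let $b=\min(\alpha,1-\alpha)$ and $f_k(z)=a_{k-1}+h_k\,\sign(z)$. Take $h_k=b\mu_k/(192\sqrt{\cR})$ until the first $k$ at which
\[
\sum_{l\le k}\mu_l^2>48\cR\qquad\text{or}\qquad|a_{k-1}-\alpha|>b/2 ,
\]
and take $h_k=0$ from that $k$ on. Then $\sum_kh_k^2\le b^2/768$, so every $f_k$ has values in $[0,1]$.

The vector of all $(\mu_k,Z_k)$ has a centered normal limit, at which $a_K$ is almost surely continuous. We compute in this limit. There $Z_k-\mu_k$ is independent of $\mu_1,\dots,\mu_k,Z_1,\dots,Z_{k-1}$ and has variance at most 1. Let $\pi_k$ be the conditional mean of $\sign(Z_k)$ given these variables. For $|\mu_k|\le\sqrt{48}$,
\[
\mu_k\pi_k\ge|\mu_k|\{2\Phi(|\mu_k|)-1\}\ge\mu_k^2/7 .
\]
Thus $a_k-\alpha$ is a martingale plus the nondecreasing process $\sum_{l\le k}h_l\pi_l$.

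Normality gives $E\{(\sum_k\mu_k^2)^2\}\le3\cR^2$. By the Paley--Zygmund inequality, $\sum_k\mu_k^2\ge\cR/2$ with probability at least $1/12$. By Markov's inequality, this sum exceeds $48\cR$ with probability at most $1/48$. By Doob's inequality, the martingale exceeds $b/4$ in absolute value at some time with probability at most $1/48$. So with probability at least $1/24$, the first event occurs and the other two do not. In that case, either the rule for $h_k$ is never switched off, and $\sum_kh_k\pi_k\ge b\sqrt{\cR}/2688$, or some $|a_k-\alpha|$ exceeds $b/2$, and $\sum_kh_k\pi_k\ge b/4$. Since $E(a_K)-\alpha=E\sum_kh_k\pi_k$, the lower bound follows.

\emph{Formula \eqref{eq:rho}.} We have $\sum_jv_j=1$ and $I_{k-1}/I_k=1-\bar b$. The limiting variance of the unpredictable part of $S_k$ is
\[
I_k^2\sum_j\frac{\sigma_j^2(s_j^k-s_j^{k-1})}{(s_j^k)^2}=\frac{I_k^2}{I_{k-1}}\sum_jv_jb_j(1-b_j).
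\]
Dividing by $I_k-I_{k-1}=\bar bI_k$ gives $1-\rho_k^2=\sum_jv_jb_j(1-b_j)/\{\bar b(1-\bar b)\}$, which is equivalent to \eqref{eq:rho}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:constant}}

\begin{proof}
Let $h_k=s_j^k-s_j^{k-1}$. At step $k$ we have $b_j=h_k/s^k_j\in[b_0,b_J]$, so $\sum_jv_j(b_j-\bar b)^2\le(b_J-\bar b)(\bar b-b_0)$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\[
1-\rho_k^2\ge\frac{b_0b_J}{\bar b}+\frac{(1-b_0)(1-b_J)}{1-\bar b}\ge\Big\{\sqrt{b_0b_J}+\sqrt{(1-b_0)(1-b_J)}\Big\}^2 .
\]
Therefore
\[
\rho_k^2\le\Big\{\sqrt{b_J(1-b_0)}-\sqrt{b_0(1-b_J)}\Big\}^2=\frac{h_k}{s_0^ks_J^k}\Big(\sqrt{s_0^{k-1}}-\sqrt{s_J^{k-1}}\Big)^2 .
\]
If $p_y=1$, this is zero. Otherwise, $u=s_0^k-s_J^k=s_0^1(1-p_y)$ is a positive constant. The last squared factor then decreases with $k$, so it is at most $s^1_0(1-\sqrt{p_y})^2$. Finally,
\[
\sum_{k\ge2}\frac{h_k}{s_0^ks_J^k}\le\int_{s_0^1}^\infty\frac{dt}{t(t-u)}=\frac1u\log\frac1{p_y}.
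\]
Multiplying these two bounds proves the corollary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}}\label{app:average}

\begin{proof}
\emph{The local family.} The $D_j$ are bounded, $D_0$ is a centered function of $W$, and $E(D_j\mid H_{j-1})=0$ for $j\ge1$. For small $\theta$, the product in \eqref{eq:tilt} therefore defines a distribution that satisfies Assumption~\ref{a:rand}. The likelihood ratio of $H_j$ consists of the factors with index at most $j$.

The treatment effect under this distribution is a polynomial in $\theta$ that vanishes at zero. Its gradient there is $\sigma$, because $E\{2(2A-1)YD_j\}=\sigma_j^2$. Since $\sigma^\top B=0$ and $\sigma\ne0$, the implicit function theorem gives a smooth $c(t)=O(|t|^2)$ that makes the effect zero.

For fixed $\eta$, a Taylor expansion shows that the log likelihood ratio of $P^{\eta/\sqrt n}$ to $P$, for the data at state $\bar s$, is
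\[
(B\eta)^\top x(\bar s)-\tfrac12(B\eta)^\top G(\bar s)B\eta+o_P(1).
\]
Take a subsequence along which the average error tends to $\bar\alpha$, and pass to a limit under $P$ by Lemma~\ref{lem:limit}. The likelihood ratio converges, jointly with $a_K$, to $\ell_{K+1}(B\eta)$. This limit has mean 1, so the likelihood ratios are uniformly integrable. Let $p$ be the density of $N(0,\kappa^{-1}\Id)$. Dominated convergence in $\eta$ gives
\[
\bar\alpha=\int E\{a_K\,\ell_{K+1}(B\eta)\}\,p(\eta)\,d\eta .
\]

\emph{Comparison with the flat measure.} Let $\psi(\xi)=\int\ell_1(B\eta)p(\eta)\,d\eta$, which has mean 1. Consider two joint laws for $\eta$ and the limiting variables. With respect to the product of Lebesgue measure and the limit law, their densities are
\[
\mathbb P_1:\ p(\eta)\,\ell_{K+1}(B\eta),\qquad\qquad\mathbb P_2:\ \psi(\xi)\,\ell_{K+1}(B\eta)/M_1 .
\]
The mean of $a_K$ under $\mathbb P_1$ is $\bar\alpha$. Integrating $\eta$ out of the second density leaves $\psi(\xi)V$. By Lemma~\ref{lem:measure}, $\mathbb P_2$ is a probability, and the mean of $a_K$ under it is at most $\alpha$.

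Since $\ell_1(B\eta)=\exp(\eta^\top\xi-|\eta|^2/2)$, we have $\psi(\xi)/M_1=\tilde p(\xi)$, where $\tilde p$ is the density of $N\{0,(1+\kappa^{-1})\Id\}$. Under $\mathbb P_1$, the vectors $\eta$ and $\xi$ have densities $p$ and $\tilde p$. The relative entropy of $\mathbb P_1$ with respect to $\mathbb P_2$ is therefore
\[
E_{\mathbb P_1}\{\log p(\eta)-\log\tilde p(\xi)\}=\frac r2\log(1+\kappa).
\]
Apply the data processing inequality to the decision that rejects with probability $a_K$. Since $d$ is nonincreasing in its second argument, the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ae}}

\begin{proof}
The derivative of $\Delta$ is nonzero on $\mathcal P_0$, as shown above, so $\mathcal P_0$ is a smooth manifold. The law of $\eta$ is invariant under rotations. Theorem~\ref{thm:average} therefore holds for any basis $B$ of the orthogonal complement of $\sigma$ with $B^\top G(s^1)B=\Id$. Locally, Gram--Schmidt orthogonalization gives such a basis that is smooth in $P$.

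Since $0\le\alpha_n\le1$, approximation in $L^1$ and a partition of unity reduce the problem to the following case: $\Pi$ has a continuous density with compact support in a chart on which $B$ is smooth. By the implicit function theorem, $(P,t)\mapsto P^t$ is smooth near this support for small $t$, and it is the identity at $t=0$. By change of variables, the image of $\Pi$ under $P\mapsto P^t$ converges to $\Pi$ in total variation as $t\to0$. Dominated convergence in $\eta$ now gives, for each $\kappa>0$,
\[
\int\alpha_n(P)\,d\Pi(P)=\int E_\eta\{\alpha_n(P^{\eta/\sqrt n})\}\,d\Pi(P)+o(1).
\]
By the reverse Fatou lemma, Theorem~\ref{thm:average} and Pinsker's inequality, the limit superior is at most $\alpha+\frac12\{J\log(1+\kappa)\}^{1/2}$. Letting $\kappa\to0$ proves the first claim.

If $\liminf_n\alpha_n(P)>\alpha$ on a set of positive volume, take $\Pi$ concentrated on that set. Fatou's lemma then contradicts the first claim.
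\end{proof}

\end{document}
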